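# WHEN VISCOSITY AND LIMIT SUBDERIVATIVES OF LIPSCHITZ FUNCTIONS DIFFER, WITH AN APPLICATION TO HAMILTON–JACOBI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subderivative can be defined by a smooth support function or by difference quotients. We prove that, for the weak Hadamard bornology, the two definitions agree for all Lipschitz functions if and only if the Banach space is strongly weakly compactly generated. They agree for all lower semicontinuous functions if and only if the space is reflexive. On a Hilbert space of density continuum, the Gâteaux limit subdifferential of a Lipschitz function can be any nonempty finite-dimensional compact convex set while its viscosity subdifferential is any prescribed convex subset of that set. These examples yield viscosity solutions that violate their equation at a point of differentiability.

**Key words.** viscosity subderivative, weak Hadamard derivative, strongly weakly compactly generated space, fuzzy sum rule, Hamilton–Jacobi equations

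**AMS subject classifications.** 49J52, 49J50, 49L25, 46B20

## 1. Introduction.

Borwein and Zhu [6] developed a calculus for viscosity subderivatives, that is, for derivatives of locally Lipschitz β-smooth functions touching a given function from below. They preferred this notion to the limit subderivative, which is defined by difference quotients. One of their motivating spaces was $L^1$, which has no Fréchet-smooth renorming but has a weak Hadamard smooth one [5]. Since limit subderivatives are easier to compute, one would like to know when they can simply be substituted for viscosity subderivatives.

For the Fréchet bornology the two notions agree whenever the space has a Lipschitz $C^1$ bump function [8]. For the Gâteaux bornology they differ already in the plane [6, Example 2.5], but that example is necessarily non-Lipschitz. Borwein [2] later asked whether they can differ for a locally Lipschitz function on Hilbert space. For the weak Hadamard bornology the closest earlier results are those of [3, 4]. Every nonreflexive space carries a Lipschitz function that is weak Hadamard but not Fréchet differentiable at a point, while on spaces not containing $\ell_1$ weak Hadamard smoothness reduces to Fréchet smoothness. One can deduce that the two subderivatives differ on nonreflexive spaces not containing $\ell_1$. This argument says nothing about spaces containing $\ell_1$, which are the spaces where weak Hadamard smoothness is needed.

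The main purpose of this paper is to settle the weak Hadamard case in all Banach spaces. The two subderivatives agree for all Lipschitz functions exactly when the space is strongly weakly compactly generated (SWCG) in the sense of Schlüchtermann and Wheeler [12]. On every other space there is a Lipschitz function that is weak Hadamard differentiable at the origin and has no weak Hadamard viscosity subderivative there. Thus the definitions agree for Lipschitz functions on $L^1[0,1]$, but not on $\ell_2(\ell_1)$, and not on every closed subspace of $L^1[0,1]$. For Hölder functions they agree only on reflexive spaces.

We then ask how large the discrepancy can be. For the Gâteaux bornology and Lipschitz functions there is none on separable spaces. On a Hilbert space of density continuum, however, we realize every pair $C\subset K$, with $C$ convex and $K$ nonempty, compact, convex and finite dimensional, as the two subdifferentials of one Lipschitz function. In particular, the viscosity subdifferential need not be a Borel set.

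Definitions and two constructions are given in §2. The characterization (Theorem 3.2) is proved in §3 and the realization theorem (Theorem 4.1) in §4. In §5 we draw consequences for Hamilton–Jacobi (HJ) equations and for the fuzzy sum rule of [6].

## 2. Viscosity subderivatives and two constructions.

Throughout, $X$ is a nonzero real Banach space with closed unit ball $B$. We write $G$, $H$ and $WH$ for the bornologies of finite, compact and weakly compact sets. A function is β-*differentiable* at $x$, with derivative $\nabla f(x)\in X^*$, if its difference quotients converge to $\nabla f(x)$ uniformly on each β-set. It is β-*smooth* on an open set if, in addition, $\nabla f$ is continuous there from the norm topology to the topology of uniform convergence on β-sets. For norms, smoothness is required only off the origin. A sequence of functions is β-*null* if it tends to zero uniformly on each β-set.

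**DEFINITION 2.1** (see [6]). *Let $f$ be lower semicontinuous and finite at $x$. The viscosity subdifferential $D_\beta f(x)$ consists of the derivatives $\nabla g(x)$, where $g$ is Lipschitz and β-smooth near $x$ and $f-g$ has a local minimum at $x$. The limit subdifferential $\partial_\beta f(x)$ consists of those $x^*\in X^*$ for which*

$$\liminf_{t\to0^+}\ \inf_{h\in K}\Big[\frac{f(x+th)-f(x)}{t}-\langle x^*,h\rangle\Big]\ge0\qquad\text{for every }K\in\beta .$$

*Remark* 2.2. Both sets are convex, and $D_\beta f(x)\subset\partial_\beta f(x)$. Moreover $D_G=D_H$, and $\partial_Gf=\partial_Hf$ for locally Lipschitz $f$. In the lemmas below we therefore take $\beta\in\{H,WH\}$. The closed absolutely convex hull of a β-set is then a β-set.

The first lemma records what a smooth support function provides.

**LEMMA 2.3.** *Let $f(0)=0$, $x^*\in D_\beta f(0)$ and $r_n\downarrow0$. There is a decreasing β-null sequence of continuous seminorms $p_n$ such that, for all large $n$,*

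$$f(h)\ge\langle x^*,h\rangle-p_n(h)\qquad\text{whenever }\|h\|\le r_n .$$

*Proof.* Take $\rho>0$ and a function $g$ that is Lipschitz and β-smooth near $\rho B$, with $g\le f$ on $\rho B$, $g(0)=0$ and $\nabla g(0)=x^*$. Put

$$p_n(h):=\sup\{|\langle\nabla g(y)-x^*,h\rangle| : \|y\|\le\min(r_n,\rho)\}.$$

The sequence is β-null because $\nabla g$ is continuous at $0$. The inequality follows from the mean value theorem. □

Our first construction places a β-null sequence along shrinking scales. The idea comes from [4, Theorem 2.1], where one small cone is placed at each scale.

**LEMMA 2.4.** *Let $\phi_n:X\to[0,1]$ be a β-null sequence of functions vanishing outside $2B$. Suppose that $|\phi_n(u)-\phi_n(v)|\le\|u-v\|^\alpha$ for all $n,u,v$, where $\alpha\in(0,1]$. Fix $e\in X$ with $\|e\|=4$, let $t_n:=4^{-n}$, and define*

$$f(x):=-\sup_n\,t_n\phi_n(x/t_n-e).$$

*Then $|f(x)-f(y)|\le\|x-y\|^\alpha$, and $f$ is β-differentiable at $0$ with $\nabla f(0)=0$. If $D_\beta f(0)\ne\emptyset$, there is a decreasing β-null sequence of continuous seminorms $p_n$ such that, for all large $n$,*

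$$\phi_n(u)\le p_n(e)+p_n(u)\qquad\text{for all }u\in X.\tag{1}$$

*Proof.* The Hölder estimate holds for each term of the supremum. The $n$th term vanishes unless $2t_n\le\|x\|\le6t_n$, so $f(0)=0$.

Let $K\subset MB$ be an absolutely convex β-set, and let $\varepsilon>0$. For $h\in K$ and $s>0$ consider

$$(t_n/s)\,\phi_n\big((s/t_n)h-e\big).$$

If this number is nonzero, then $t_n\le sM/2$. If $t_n/s\le\varepsilon$, the number is at most $\varepsilon$. Otherwise it is at most $(M/2)\sup\phi_n(\varepsilon^{-1}K-e)$. Since $t_n\le sM/2$ forces $n\to\infty$ as $s\to0$, we get $|f(sh)|\le\varepsilon s$ for all $h\in K$ and all small $s$. Hence $\nabla f(0)=0$.

If $D_\beta f(0)$ is nonempty, it equals $\{0\}$. Apply Lemma 2.3 with $r_n=6t_n$. For $u\in2B$ and large $n$,

$$t_n\phi_n(u)\le-f(t_n(e+u))\le t_np_n(e+u).$$

For $u\notin2B$, inequality (1) is trivial. □

The second construction produces smooth functions by interpolating slowly along a β-null sequence.

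**LEMMA 2.5.** *Let the norm of $X$ be β-smooth. Let $(q_n)_{n\ge1}$ be a β-null sequence of $L$-Lipschitz functions, each of which is a β-smooth norm or a linear functional. Let $r_1>r_2>\cdots>0$ satisfy*

$$\theta_n:=2/\log(r_n/r_{n+1})\to0.$$

*Then there is a β-smooth function $g$ on $X$, with Lipschitz constant at most $L(1+2\sup_n\theta_n)$, such that:*

(i) *$g(0)=0$ and $\nabla g(0)=0$;*

(ii) *$g(x)=q_1(x)$ for $\|x\|\ge r_1$, and $g(x)=q_n(x)$ for $\|x\|=r_n$;*

(iii) *if $r_{n+1}\le\|x\|\le r_n$, then for some $\lambda\in[0,1]$,*

$$g(x)=\lambda q_n(x)+(1-\lambda)q_{n+1}(x),\qquad \|\nabla g(x)-\lambda\nabla q_n(x)-(1-\lambda)\nabla q_{n+1}(x)\|\le2L\theta_n .$$

*Proof.* Working in the variable $\log s$, choose a $C^1$ function $\chi_n:[r_{n+1},r_n]\to[0,1]$ that equals $0$ near $r_{n+1}$, equals $1$ near $r_n$, and satisfies $|s\chi_n'(s)|\le\theta_n$. Put $g(0)=0$ and define $g$ elsewhere by (ii) and (iii), with $\lambda=\chi_n(\|x\|)$. Then $g$ is continuous, and it is β-smooth off $0$. The difference estimated in (iii) is

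$$\chi_n'(\|x\|)\,(q_n(x)-q_{n+1}(x))\,\nabla\|\cdot\|(x),$$

whose norm is at most $2L\theta_n$. Also $|\langle\nabla q_n(x),h\rangle|\le|q_n(h)|$ for $x\ne0$. Hence $\nabla g$ has the stated bound, and $\nabla g(x)\to0$ uniformly on β-sets as $x\to0$. The mean value theorem now gives the Lipschitz estimate, and shows that $g$ is β-differentiable at $0$ with derivative $0$. □

## 3. Weak Hadamard subderivatives.

**DEFINITION 3.1** (see [12]). *The space $X$ is SWCG if there is a weakly compact set $K_0$ such that, for every weakly compact $K$ and every $\varepsilon>0$, one has $K\subset nK_0+\varepsilon B$ for some integer $n$.*

Reflexive spaces, separable Schur spaces and $L^1(\mu)$ for σ-finite $\mu$ are SWCG. Every SWCG space is weakly sequentially complete [12]. Some closed subspace of $L^1[0,1]$ is not SWCG [10].

**THEOREM 3.2.** *For a Banach space $X$ the following are equivalent:*

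(i) *$X$ is SWCG;*

(ii) *$D_{WH}f(x)=\partial_{WH}f(x)$ whenever $f$ is Lipschitz near $x$;*

(iii) *$D_{WH}f(0)\ne\emptyset$ for every Lipschitz function $f$ on $X$ that is weak Hadamard differentiable at $0$ with $\nabla f(0)=0$.*

Clearly (ii) implies (iii). The next proposition contains the implication (i) ⇒ (ii). Its proof uses the renorming of Borwein and Fitzpatrick [5] with a parameter.

**PROPOSITION 3.3.** *Suppose that $\beta=WH$ and $X$ is SWCG, or that $\beta=H$ and $X$ is separable. Then $D_\beta f(x)=\partial_\beta f(x)$ whenever $f$ is Lipschitz near $x$.*

*Proof. Step* 1. There are a reflexive space $R$ and an operator $T:R\to X$ such that $T(B_R)\in\beta$ and

$$\text{for all }K\in\beta\text{ and }\varepsilon>0\text{ there is }m\text{ with }K\subset mT(B_R)+\varepsilon B.\tag{2}$$

In the first case this follows from [7]: every weakly compact set lies in the image of the unit ball of a reflexive space under a bounded operator. In the second case take a compact operator from $\ell_2$ with dense range. By Troyanski's theorem (see [8, Chapter VII]) we may renorm $R$ so that $R^*$ is locally uniformly rotund.

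Define equivalent norms on $X$ by

$$q_n(h):=\min_{z\in R}\big(\|h-Tz\|^2+n^{-2}\|z\|^2\big)^{1/2}.$$

They decrease with $n$, satisfy $q_n\le\|\cdot\|$, and are β-null by (2). Their dual norms are given by

$$q_n^*(x^*)^2=\|x^*\|^2+n^2\|T^*x^*\|^2.$$

We check that $q_n$ is β-smooth. Let $x_i\to x\ne0$, and let $x_i^*$ and $x^*$ be convex subgradients of $q_n$ at $x_i$ and $x$. Then $q_n^*(x_i^*+x^*)\to2$, so

$$2q_n^*(x_i^*)^2+2q_n^*(x^*)^2-q_n^*(x_i^*+x^*)^2\to0.$$

The left side is the sum of the corresponding nonnegative expressions for $\|\cdot\|$ and $n\|T^*\cdot\|$. Local uniform rotundity gives $\|T^*(x_i^*-x^*)\|\to0$. By (2), $x_i^*\to x^*$ uniformly on β-sets. Thus the subdifferential of $q_n$ is single-valued and norm-to-β continuous off $0$, which gives β-smoothness. In particular, we may assume from the outset that the norm of $X$ is β-smooth.

*Step* 2. It suffices to show that $0\in D_\beta f(0)$ when $f$ is $L$-Lipschitz near $0$, $f(0)=0$ and $0\in\partial_\beta f(0)$. Fix $n$. For $h\neq0$ put $t:=q_n(h)$, and write

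$$h=Tz+w,\qquad \|w\|\le t,\quad \|z\|\le nt.$$

Since $nT(B_R)\in\beta$, we have $f(Tz)\ge-t$ when $\|h\|$ is small, and then $f(h)\ge-(L+1)t$. Hence there is $\rho_n>0$ such that $f\ge-(L+1)q_n$ on $\rho_nB$.

Apply Lemma 2.5 with rapidly decreasing radii $r_n\le\rho_{n+1}$. On the shell $r_{n+1}\le\|h\|\le r_n$ we have $g\ge q_{n+1}$. Therefore $f\ge-(L+1)g$ on $r_1B$, and $0\in D_\beta f(0)$. □

For the converse we need a sequential measure of weak noncompactness.

**DEFINITION 3.4.** *Let $\delta>0$. A sequence $(a_k)$ is δ-escaping if, for each weakly compact $K$, we have $a_k\in K+\delta B$ for only finitely many $k$. A bounded set is δ-tame if it contains no δ-escaping sequence.*

Escaping sequences are the special sequences of [4]. Subsets and finite unions of δ-tame sets are δ-tame. If $A$ is δ-tame and $\lambda,\eta>0$, then $\lambda A$ is $\lambda\delta$-tame and $A+\eta B$ is $(\delta+\eta)$-tame. We use the following known fact ([4, Lemma 2.2], [1, Lemma 3.9]):

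$$\text{a bounded set that is }\delta\text{-tame for every }\delta>0\text{ is relatively weakly compact.}\tag{3}$$

Condition (iii) will be used twice. First, it lets us diagonalize escaping sequences.

**LEMMA 3.5.** *Assume* (iii) *of Theorem* 3.2. *Let $\delta\in(0,1]$, and for each $m\ge1$ let $(a^m_k)_k$ be a δ-escaping sequence in $B$. Then there are indices $k_m$ such that a subsequence of $(a^m_{k_m})_m$ is equivalent to the unit vector basis of $\ell_1$.*

*Proof.* Put

$$\phi_n(u):=\sup_m\big(2^{-m}\delta-\|u-2^{-m}a_n^m\|\big)^+ .\tag{4}$$

These functions are 1-Lipschitz and vanish outside $B$. Let $K$ be weakly compact. The $m$th term is at most $2^{-m}$, and it vanishes on $K$ unless $a^m_n\in2^mK+\delta B$. For fixed $m$ this happens for only finitely many $n$. Hence $(\phi_n)$ is $WH$-null.

By (iii) and Lemma 2.4, there is a decreasing $WH$-null sequence of seminorms $p_n$ such that, for all large $n$ and all $m$,

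$$2^{-m}\delta\le p_n(e)+2^{-m}p_n(a^m_n).$$

Choose $k_m\ge m$ so large that this holds for $n=k_m$ and that $p_{k_m}(e)\le2^{-m-1}\delta$. Then $y_m:=a^m_{k_m}$ satisfies

$$p_m(y_m)\ge p_{k_m}(y_m)\ge\delta/2 .$$

Suppose that $(y_m)$ has a weakly Cauchy subsequence. Within it choose $m_1<m_2<\cdots$ such that $p_{m_{j+1}}(y_{m_j})\le\delta/4$. The vectors $y_{m_{j+1}}-y_{m_j}$ tend weakly to $0$, so together with $0$ they form a weakly compact set. Yet

$$p_{m_{j+1}}(y_{m_{j+1}}-y_{m_j})\ge\delta/4,$$

although $(p_n)$ is $WH$-null. So there is no weakly Cauchy subsequence, and Rosenthal's $\ell_1$ theorem [11] completes the proof. □

Second, condition (iii) supplies a smooth bump function. The oscillation of its derivative will define a countable family of sets that controls all weakly compact sets, even when $X$ is nonseparable.

**LEMMA 3.6.** *Assume* (iii) *of Theorem* 3.2. *For each $\delta\in(0,1]$ there is a countable family of δ-tame sets such that every weakly compact subset of $B$ lies in one of them.*

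*Proof. Step* 1. Apply (iii) to $-\min(\|x\|^2,1)$. We obtain $\rho\in(0,1)$ and a function $g$, Lipschitz and $WH$-smooth near $\rho B$, with $g(0)=0$ and $g(x)\le-\|x\|^2$ on $\rho B$. Take $\tau\in C^1(\mathbb R)$ with $\tau(0)=1$ and $\tau=0$ on $(-\infty,-\rho^2/4]$. Let $b:=\tau\circ g$ on $\rho B$ and $b:=0$ elsewhere. Then $b$ is Lipschitz and $WH$-smooth on $X$, vanishes for $\|x\|\ge\rho/2$, and satisfies $b(0)=1$.

*Step* 2. For an open ball $O$ and $\varepsilon>0$ put

$$U(O,\varepsilon):=\{h\in B:\ |\langle\nabla b(z)-\nabla b(z'),h\rangle|\le\varepsilon\ \text{ for all }z,z'\in O\}.$$

For a countable set $Q\subset X$, let $\mathcal U(Q)$ be the family of finite intersections of sets $U(O,\varepsilon)$, where $O$ has its centre in $Q$, and both its radius and $\varepsilon$ are rational. This family is countable.

Start with $Q_0:=\{0\}$. Given $Q_i$, select one δ-escaping sequence in each member of $\mathcal U(Q_i)$ that is not δ-tame. Let $Q_{i+1}$ be the rational linear span of $Q_i$ and these sequences. Then $Q:=\bigcup_iQ_i$ is countable, and its closure $Y$ is a subspace. Each member of $\mathcal U(Q)$ is either δ-tame or contains a δ-escaping sequence of points of $Q$.

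*Step* 3. Let $K\subset B$ be weakly compact. We show that $K$ lies in a δ-tame member of $\mathcal U(Q)$. Note that $K$ need not lie in $Y$.

By the $WH$-smoothness of $b$, for each $x\in Y$ and each rational $\varepsilon>0$ there is an open ball $O$, with centre in $Q$ and rational radius, such that

$$x\in O\quad\text{and}\quad K\subset U(O,\varepsilon).\tag{5}$$

List the members of $\mathcal U(Q)$ that contain $K$ as $U_1,U_2,\dots$, allowing repetitions, and put $V_m:=U_1\cap\dots\cap U_m$. Suppose that no $V_m$ is δ-tame. Then every $V_m\cap Q$ contains a δ-escaping sequence. Since the $V_m$ decrease, Lemma 3.5 gives points $a_m\in V_m\cap Q$ such that

$$J\xi:=\sum_m\xi_ma_m$$

defines an isomorphic embedding $J:\ell_1\to Y$.

The function $b\circ J$ is Lipschitz and Gâteaux differentiable on $\ell_1$. Its derivative at $\xi$ is

$$\big(\langle\nabla b(J\xi),a_m\rangle\big)_m\in\ell_\infty.$$

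We claim that this derivative is norm continuous. Fix $x=J\xi$ and a rational $\varepsilon>0$, and take $O$ as in (5). The set $U(O,\varepsilon)$ equals $U_{m_0}$ for some $m_0$, so

$$|\langle\nabla b(z)-\nabla b(x),a_m\rangle|\le\varepsilon\qquad\text{for all }z\in O\text{ and }m\ge m_0.$$

For the finitely many $m<m_0$, the same inequality holds when $z$ is close to $x$. This proves the claim.

Thus $b\circ J$ is a nonzero $C^1$ function on $\ell_1$ with bounded support. No such function exists [8, §II.5]. Hence some $V_m$ is δ-tame. □

*Proof of Theorem* 3.2. It remains to deduce (i) from (iii). Let $\delta\in(0,1]$. For each $j\geq 1$, apply Lemma 3.6 with $\delta/j$ and multiply the resulting sets by $j$. Taking finite unions, we obtain δ-tame sets

$$W_1(\delta)\subset W_2(\delta)\subset\cdots$$

such that every weakly compact subset of $X$ lies in one of them.

If $A$ is δ-tame, then

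$$A\subset W_n(\delta/2)+\delta B\quad\text{for some }n.\tag{6}$$

Indeed, otherwise any choice of points $a_n\in A\setminus(W_n(\delta/2)+\delta B)$ would be a δ-escaping sequence in $A$.

Starting from $A_0:=A$ and iterating (6), we find $2^{-i}\delta$-tame sets $A_i$ with $A_i\subset A_{i+1}+2^{-i}\delta B$. Put

$$N:=\bigcap_{i\ge0}\big(A_i+2^{1-i}\delta B\big).$$

This set is $3\cdot2^{-i}\delta$-tame for each $i$, so it is relatively weakly compact by (3). Given $x_0\in A$, choose successively $x_{i+1}\in A_{i+1}$ with $\|x_{i+1}-x_i\|\le2^{-i}\delta$. The limit of $(x_i)$ is within $2^{1-i}\delta$ of each $x_i$, and so lies in $N$. Therefore $A\subset N+2\delta B$.

Apply this to all the sets $W_n(1/j)$ and take weak closures. We obtain weakly compact sets $N_1,N_2,\dots$ such that, for every weakly compact $K$ and every $\varepsilon>0$, we have $K\subset N_i+\varepsilon B$ for some $i$. Choose positive integers $m_i$ with $N_i/m_i\subset2^{-i}B$. Then

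$$K_0:=\{0\}\cup\bigcup_iN_i/m_i$$

is weakly compact and satisfies Definition 3.1. □

*Example* 3.7. Let $X=\ell_2(\ell_1)$, a separable weakly sequentially complete space, and let $a_k^m$ be the $k$th unit vector of the $m$th summand. Since weakly compact subsets of $\ell_1$ are compact, each sequence $(a^m_k)_k$ is $\frac12$-escaping. Every diagonal $(a^m_{k_m})_m$ is weakly null. By the proof of Lemma 3.5, the Lipschitz function obtained from (4) by Lemma 2.4 is weak Hadamard differentiable at $0$ and has $D_{WH}f(0)=\emptyset$.

The Lipschitz hypothesis in Theorem 3.2 cannot be dropped, even on $\ell_1$ or $L^1$.

**THEOREM 3.8.** *The equality $D_{WH}f=\partial_{WH}f$ holds for all lower semicontinuous $f$ if and only if $X$ is reflexive. Every nonreflexive space carries a $\frac12$-Hölder function $f$ that is weak Hadamard differentiable at $0$ and has $D_{WH}f(0)=\emptyset$.*

*Proof.* A reflexive space has an equivalent Fréchet-smooth norm, and its weak Hadamard and Fréchet notions coincide. The equality is then the Fréchet result of [8], recalled in [6, Remark 2.4].

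If $X$ is not reflexive, (3) gives a δ-escaping sequence $(a_n)$ in $B$, for some $\delta\in(0,1]$. Put

$$\phi_n(u):=\sup_{m\ge1}\ m\big(m^{-2}\delta-\|u-m^{-2}a_n\|\big)^+ .$$

The $m$th term vanishes outside $2B$, is $m$-Lipschitz, and has values in $[0,1/m]$. Since $\min(mt,1/m)\le\sqrt t$, it is $\frac12$-Hölder with constant $1$. As in Lemma 3.5, $(\phi_n)$ is $WH$-null.

Let $f$ be given by Lemma 2.4. If $D_{WH}f(0)\neq\emptyset$, then (1) holds with $p_n\le p_1\le L\|\cdot\|$ for some $L$. Taking $u=m^{-2}a_n$ and letting $n\to\infty$ gives $\delta/m\le L/m^2$. This is false for large $m$. □

## 4. Gâteaux subderivatives in Hilbert space.

By Proposition 3.3 and Remark 2.2, the two Gâteaux subdifferentials of a Lipschitz function agree on a separable space. On a larger Hilbert space they can be prescribed, within a finite-dimensional subspace, subject only to the obvious restrictions. We identify a Hilbert space with its dual and write $\sigma_S(h):=\sup_{c\in S}\langle c,h\rangle$.

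**THEOREM 4.1.** *Let $X$ be a Hilbert space of density continuum. Let $K\subset X$ be a nonempty finite-dimensional compact convex set, and let $C$ be any convex subset of $K$, possibly empty. Then there is a Lipschitz function $f$ on $X$ with one-sided directional derivative $f'(0;\cdot)=\sigma_K$ and*

$$\partial_Gf(0)=K,\qquad D_Gf(0)=C.$$

*Proof. Step* 1. Choose a unit vector $v\perp K$, and let $E$ be the span of $K\cup\{v\}$. Put $d:=\dim E$. Let $\Gamma$ be the set of all sequences $\gamma=(\gamma_n)$ of open subsets of $E$ such that each point of $E$ belongs to $\gamma_n$ for only finitely many $n$. Then $\Gamma$ has cardinality continuum, so $E^\perp$ has an orthonormal basis $(e_\gamma)_{\gamma\in\Gamma}$.

For $c\in E$, let $P_{c,n}$ be the orthogonal projection onto the closed span of $\{e_\gamma:c\in\gamma_n\}$. By dominated convergence, $P_{c,n}h\to0$ for each $h$. Hence the Hilbertian norms

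$$q_{c,n}(h):=\big(\|P_{c,n}h\|^2+n^{-2}\|h\|^2\big)^{1/2}$$

form an $H$-null sequence of 2-Lipschitz functions. Lemma 2.5, with $r_n=\exp(-n^2)$, turns this sequence into an $H$-smooth function $g_c\ge0$. Its Lipschitz constant is bounded independently of $c$.

For a nonempty bounded convex set $S\subset E$, define the Lipschitz function

$$f_S(h):=\sup_{c\in S}\big(\langle c,h\rangle-g_c(h)\big).$$

Then $f_S(0)=0$ and $S\subset D_Gf_S(0)$. Since also $f_S\le\sigma_S$, we have $f_S'(0;\cdot)=\sigma_S$. Thus $\partial_Gf_S(0)=\overline S\subset E$.

*Step* 2. We prove that $D_Gf_S(0)=S$. Suppose that $z\in D_Gf_S(0)\setminus S$, and let $(p_n)$ be given by Lemma 2.3. On the sphere $\|h\|=r_n$ we have $g_c(h)\ge\|P_{c,n}h\|$. Therefore, for large $n$,

$$\inf_{c\in S}\big(\langle z-c,h\rangle+\|P_{c,n}h\|\big)\le p_n(h).\tag{7}$$

By positive homogeneity, (7) holds for all $h\in X$.

We use lexicographic separation, as in Hammer's theory of semispaces [9]. Separate $z$ from $S$ by a hyperplane of $E$ through $z$, and repeat inside that hyperplane. This gives an orthonormal basis $u_1,\dots,u_d$ of $E$ such that, for each $c\in S$, the first nonzero number among

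$$\xi_j(c):=\langle z-c,u_j\rangle,\qquad j=1,\dots,d,$$

is positive. Let $S_j$ consist of those $c\in S$ for which one of $\xi_1(c),\dots,\xi_j(c)$ is nonzero. Then $S_0=\emptyset$, $S_d=S$, and $\xi_j\ge0$ on $S\setminus S_{j-1}$. Choose $M$ with $|\xi_j|\le M$ on $S$ for all $j$.

On $E+\operatorname{span}\{e_\gamma\}$ define the linear functionals

$$\Lambda_{c,n}(h):=\langle z-c,h\rangle+\frac1d\sum_{\gamma:\ c\in\gamma_n}\langle h,e_\gamma\rangle .$$

For $j=0,\dots,d$ we construct vectors $h_n^j$, each with at most $j$ nonzero coordinates $\langle h^j_n,e_\gamma\rangle$, such that

$$\lim_n p_n(h_n^j)=0,\qquad \Lambda_{c,n}(h_n^j)\ge\mathbf 1_{S_j}(c)\quad\text{for all }c\in S\text{ and all }n.\tag{8}$$

Take $h_n^0:=0$. Given $h_n^{j-1}$, put $k_n:=Mh_n^{j-1}+u_j$. Then $p_n(k_n)\to0$, and for $c\in S$,

$$\Lambda_{c,n}(k_n)\ge M\mathbf 1_{S_{j-1}}(c)+\xi_j(c)\ge\xi_j(c)^+.$$

Choose positive numbers $\alpha_n\to\infty$ with $\alpha_np_n(k_n)\to0$. The sets

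$$\gamma_n:=\{c\in E:\ 0<\xi_j(c)<1/\alpha_n\}$$

define an element $\gamma\in\Gamma$. Put

$$h_n^j:=h_n^{j-1}+\alpha_nk_n+d\,e_\gamma .$$

Since $e_\gamma$ does not depend on $n$, we have $p_n(h_n^j)\to0$. For $c\in S$,

$$\Lambda_{c,n}(h_n^j)\ge\mathbf 1_{S_{j-1}}(c)+\alpha_n\xi_j(c)^++\mathbf 1_{\gamma_n}(c)\ge\mathbf 1_{S_j}(c).$$

This proves (8).

The vector $h_n^d$ has at most $d$ nonzero coordinates in $E^\perp$. Hence, for every $c\in S$,

$$1\le\Lambda_{c,n}(h_n^d)\le\langle z-c,h_n^d\rangle+\|P_{c,n}h_n^d\|.$$

Now (7) gives $p_n(h_n^d)\ge1$ for large $n$, contrary to (8).

*Step* 3. The sets

$$S_\pm:=C\cup\big(K\pm(0,1]v\big)$$

are nonempty, bounded and convex, and $S_+\cap S_-=C$. Let $f:=\min(f_{S_+},f_{S_-})$. Since

$$\sigma_{S_\pm}(h)=\sigma_K(h)+\max(\pm\langle v,h\rangle,0),$$

we get $f'(0;\cdot)=\sigma_K$, and therefore $\partial_Gf(0)=K$.

A function supporting $f$ from below at $0$ also supports both $f_{S_\pm}$. By Step 2, $D_Gf(0)\subset C$. Conversely, for $c\in C$ the function $\langle c,\cdot\rangle-g_c$ lies below both $f_{S_\pm}$, so $c\in D_Gf(0)$. □

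*Remark* 4.2. An open planar disc together with any subset of its boundary circle is convex. Hence $D_Gf(0)$ need not be a Borel set, even for a Lipschitz function on a Hilbert space.

## 5. Viscosity solutions to HJ equations.

As in [6], a continuous function $u$ is a β-*viscosity solution* of

$$\Phi(x,u,Du)=0\tag{9}$$

if, at every $x$, we have $\Phi(x,u(x),x^*)\ge0$ for $x^*\in D_\beta u(x)$ and $\Phi(x,u(x),x^*)\le0$ for $x^*\in-D_\beta(-u)(x)$. In finite dimensions, a Lipschitz viscosity solution satisfies (9) wherever it is differentiable. Our examples show that this can fail in smooth Banach spaces.

**THEOREM 5.1.** *Assume one of the following:*

(a) *$\beta=WH$, the norm of $X$ is weak Hadamard smooth, $X$ contains $\ell_1$, and $X$ is not SWCG;*

(b) *$\beta=H$ and $X$ is a Hilbert space of density continuum.*

*Then there is a Lipschitz function $u$ on $X$, β-differentiable at $0$ with $\nabla u(0)=0$, such that*

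$$\|x^*\|\ge1\qquad\text{for all }x\in X\text{ and }x^*\in D_\beta u(x).$$

*In particular, $u$ is a β-viscosity solution of $\min(\|Du\|,1)-1=0$, and its derivative at $0$ violates this equation.*

*Proof.* There is a 1-Lipschitz function $f$, β-differentiable at $0$, with $\nabla f(0)=0$ and $D_\beta f(0)=\emptyset$. After scaling, this follows from Theorem 3.2 in case (a), and from Theorem 4.1 with $K=\{0\}$ and $C=\emptyset$ in case (b).

There is also a β-null sequence of unit vectors $v_n\in X^*$. In case (b) take an orthonormal sequence. In case (a) there is a completely continuous noncompact operator from $X$ to $c_0$ ([3]; see [4, Theorem 3.1(a)]). Its coordinate functionals are $WH$-null but not norm null, and we normalize a suitable subsequence.

Changing signs successively, we can find unit vectors $x_n\in X$ with $\langle v_n,x_n\rangle\ge3/4$ and $\langle v_{n+1},x_n\rangle\ge0$. For $\lambda\in[0,1]$ we then have

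$$\|\lambda v_n+(1-\lambda)v_{n+1}\|\ge\max(3\lambda/4,\,1-2\lambda)\ge1/4 .$$

Apply Lemma 2.5 with $q_n=v_n$ and radii for which $\theta_n\le1/16$. The resulting function $g$ satisfies $\|\nabla g(x)\|\ge1/8$ for $x\ne0$.

Put $u:=16g+f$. Since $g$ is Lipschitz and β-smooth,

$$D_\beta u(x)=16\nabla g(x)+D_\beta f(x).$$

This set is empty at $x=0$. At every other point its elements have norm at least $2-1=1$. This is the supersolution inequality, and the subsolution inequality is automatic. □

After renorming, case (a) covers $L^1[0,1]\oplus c_0$ and the subspace of $L^1[0,1]$ constructed in [10].

**COROLLARY 5.2.** *Let $X$ contain $\ell_1$ and have a weak Hadamard smooth norm. Then $X$ is SWCG if and only if, for every Lipschitz $\Phi$, every Lipschitz $WH$-viscosity solution of* (9) *satisfies* (9) *at each point of weak Hadamard differentiability.*

*Proof.* If $X$ is SWCG, apply Theorem 3.2(ii) to $u$ and $-u$. Otherwise apply Theorem 5.1. □

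*Remark* 5.3. For a single summand, the fuzzy sum rule [6, Theorem 2.11] approximates a limit subderivative, in the weak-star topology, by viscosity subderivatives at nearby points. Theorem 5.1 shows that the norm topology cannot be substituted, even for one Lipschitz function. The Hamiltonian in Theorem 5.1 is Lipschitz but is not β-continuous in the gradient, so it lies outside the hypotheses of the comparison theorem [6, Theorem 3.2].
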